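# Asymptotically Optimal Batch Schedules for Sample-averaged Q-learning: Efficiency versus Tied Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical inference in reinforcement learning (RL) often rests on averaged Q-learning, whose accuracy depends on how the $N$ samples are divided into batches. This paper asks whether one choice of batch sizes, step sizes and averaging weights can be efficient when the optimal policy is unique and still converge at rate $N^{-1/2}$ when optimal actions are tied. For deterministic schedules with nonnegative weights and total step size $o(N)$, the answer is no, and we find the sharp trade-off. Suppose the limiting normalized mean squared error exceeds the efficiency bound by at most $\epsilon$ on a model without ties. Then its smallest possible value on a model with a tie is asymptotic to $\frac{8\pi}{3\sqrt3}\mu^2\sqrt{A/\epsilon}$ as $\epsilon\to0$, where $A$ and $\mu$ are constants of the two models. The numerical factor comes from the sharp Nash inequality. It is attained by batches that rise and then fall like the fourth power of a sine. With growing batches and nonincreasing step sizes, the best possible order is only $1/\epsilon$.

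## I. Introduction

Reinforcement learning is increasingly asked to report how accurate its value estimates are. Averaged Q-learning is a natural tool for this purpose. It stores no model of the environment, and when the optimal policy is unique it attains the smallest asymptotic covariance available to a regular estimator [2], [3].

Panda, Liu and Xiang [1] add a further choice to the algorithm. In their sample-averaged Q-learning (SA-QL), update $t$ uses a batch of $B_t$ samples. They prove a functional central limit theorem for polynomially growing batches and measure a schedule by its variance multiplier $NT^{-2}\sum_tB_t^{-1}$, where $T$ is the number of updates. They then compare growth exponents by simulation. The multiplier is smallest for constant batches, so it gives no statistical reason to vary the batch size.

Such a reason appears when optimal actions are tied, as happens in any gridworld with two equally good routes. The linearization used in [1] is justified under a unique optimal policy. At a tie, the maximum in the Bellman operator converts the noise of each iterate into a bias of the same order [4], and averaging does not remove it. A few large batches keep this bias small, whereas efficiency requires averaging over many updates. A user who fixes the schedule in advance does not know which case will occur. We therefore ask which schedule serves both cases best. Our contributions are as follows.

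1. We determine the sharp trade-off between the efficiency loss without ties and the risk with ties. The lower bound allows batch sizes, step sizes and nonnegative weights of arbitrary shape. In particular, no efficient design in this class is $\sqrt N$-consistent at a tie.
2. We construct a design that attains the sharp constant. Its batches follow a $\sin^4$ arch, and it is $\sqrt N$-consistent uniformly over all models of a given size. We also prove that growing batches with nonincreasing step sizes cannot attain the optimal exponent.

Section II reviews earlier work, and Section III defines the algorithm and its risk. Section IV states the results, and Section V evaluates them in an example. The appendix contains the proofs.

## II. Related Works

We review work on averaging, maximization bias and batch scheduling.

Polyak and Juditsky [2] prove the asymptotic optimality of averaged stochastic approximation, and we use their linear expansion of the average. Li et al. [3] establish a functional central limit theorem and the semiparametric efficiency bound for averaged Q-learning, under a condition implied by uniqueness of the optimal policy. Panda et al. treat growing batches in [1] and constant batches in [5].

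Overestimation in Q-learning is well known [6]. It underlies the horizon lower bound of Li et al. [7] and the communication lower bound of Salgia and Chi [8]. These concern the last iterate under constant or rescaled linear step sizes. The closest work is that of Zhang, Huo, Chen and Xie [4], extended to asynchronous sampling in [9]. They show that a constant step size $\eta$ gives a stationary bias of order $\sqrt\eta$ at a kink, and they reduce it by extrapolation. We borrow their idea of passing to a recursion with additive Gaussian noise. Hirano and Porter [10] rule out regular estimation at a kink, but their result does not rule out the rate $N^{-1/2}$.

Batch schedules for stochastic gradient descent are optimized by Wang et al. [11] through scaling laws and by Shen and Li [12] over convex quadratics. The latter also show that nondecreasing averaging weights can be suboptimal. Weissmann et al. [13] derive geometrically growing target-update periods for Q-learning, and our warm-up phase has the same form.

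Our work differs from these in optimizing one design against a smooth and a nonsmooth model at once, with matching constants. The efficiency loss turns out to be governed by the Fisher information of the schedule. A similar functional governs second-order risk in Bickel's bounded normal mean problem [14]. The resulting variational problem is the one-dimensional Nash inequality, whose sharp form is due to Sz.-Nagy [15] and, in all dimensions, to Carlen and Loss [16]. Our Claim 3 adapts the classical one-dimensional argument to an approximate density.

## III. Problem Setup

Consider a finite Markov decision process (MDP) with at least two actions, $D$ state-action pairs, transition matrix $P$ and discount factor $\gamma\in(0,1)$. Put $\lambda=1-\gamma$ and $H=1/\lambda$.

Sampling is synchronous. One *sample* consists of a reward $R(s,a)\in[0,1]$ and a next state $S'(s,a)\sim P(\cdot\mid s,a)$ for every pair $(s,a)$, all independent. Starting from $Q_0\in[0,H]^D$, round $t$ of SA-QL draws $B_t$ fresh samples and sets

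$$
Q_t=(1-\eta_t)Q_{t-1}+\eta_t\widehat{\mathcal T}_tQ_{t-1},\qquad
\widehat{\mathcal T}_tQ(s,a)=\frac1{B_t}\sum_{i=1}^{B_t}\Big\{R_{t,i}(s,a)+\gamma\max_{a'}Q(S'_{t,i}(s,a),a')\Big\}. \tag{III.1}
$$

Let $\mathcal T=\mathbb E\widehat{\mathcal T}_t$ be the Bellman operator and $Q^*$ its fixed point. The noise $\xi_t=\widehat{\mathcal T}_tQ^*-Q^*=B_t^{-1}\sum_i\xi_{t,i}$ has diagonal covariance $\Sigma/B_t$.

A *design* specifies, for each budget $N$, a number of rounds $T$, step sizes $\eta_t$, positive integers $B_t$ with $\sum_tB_t=N$, and weights $w_t\ge0$ with $\sum_tw_t=1$. These are deterministic and may depend on $N$ in any way. The estimator and its risk on an MDP $\mathcal M$ are

$$
\bar Q=\sum_{t=0}^Tw_tQ_t,\qquad 
\mathcal R(\mathcal M)=\limsup_{N\to\infty}\ \sup_{Q_0\in[0,H]^D}N\,\mathbb E\|\bar Q-Q^*\|_2^2 .
$$

We measure time by $\tau_t=\eta_1+\dots+\eta_t$, and identify round $t$ with the interval $(\tau_{t-1},\tau_t]$.

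## IV. Asymptotic Results

We first state the trade-off and then describe the schedule that attains it.

### A. The Trade-off between Efficiency and Ties

The same design is run on two MDPs, $\mathcal M$ and $\mathcal M^\circ$, with the same discount factor. Fix any nonempty set $\mathcal U\subseteq(0,1]$ of permitted step sizes.

**Assumption A1.** In both MDPs every reward has positive variance. Moreover:

1. In $\mathcal M$, each state has exactly one optimal action.
2. In $\mathcal M^\circ$, some state $s_0$ has at least two optimal actions, and $P(s_0\mid s,a)>0$ for some $(s,a)$.

**Assumption A2.** The step sizes belong to $\mathcal U$, and $\tau_T=o(N)$.

Assumption A1(2) says that the tie enters the Bellman operator. The rate condition in Assumption A2 holds whenever the average step size tends to zero or the average batch size diverges. In particular, it holds for the polynomial schedules of [1].

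The first constant belongs to $\mathcal M$. Let $\Pi$ be the matrix of its optimal policy, $G=I-\gamma P\Pi$, and $\Omega=G^{-1}\Sigma G^{-\top}$ the efficient covariance [3]. The *efficiency loss* of a design is

$$\mathcal E=\mathcal R(\mathcal M)-\operatorname{tr}\Omega .$$

The proof below shows that $\mathcal E\ge0$. With $\langle X,X'\rangle=\operatorname{tr}(X\Sigma X'^\top)$ and its norm $\|\cdot\|_\Sigma$, define

$$
A_c=\|G^{-2}-cG^{-1}\|_\Sigma^2,\qquad A=\min_{c\in\mathbb R}A_c=A_{c^*}.
$$

The matrix $P\Pi$ is stochastic and has a zero column. Hence $G$ is not a multiple of $I$, and $A>0$.

The second constant belongs to $\mathcal M^\circ$. With $\mathcal A^*(s)$ denoting its optimal actions at $s$, put $F(x)(s,a)=\gamma\sum_{s'}P(s'\mid s,a)\max_{a'\in\mathcal A^*(s')}x(s',a')$. Consider

$$
Y_t=(1-\eta_t)Y_{t-1}+\eta_tF(Y_{t-1})+\sqrt{\eta_t}\,Z_t,\qquad Y_0=0, \tag{IV.1}
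$$

where the $Z_t$ are independent centered Gaussian vectors with the one-sample noise covariance of $\mathcal M^\circ$.

A *pattern* $\mathbf e$ is a finite sequence of step sizes in $\mathcal U$, and $|\mathbf e|$ is their sum. When $\mathbf e$ is repeated periodically, the average $|\mathbf e|^{-1}\sum\eta_t\mathbb EY_{t-1}$ over the $n$th period converges to a vector $\bar m(\mathbf e)$. Set

$$\mu(\mathbf e)=\|\bar m(\mathbf e)\|_2,\qquad \mu=\inf_{\mathbf e}\mu(\mathbf e).$$

Lemma A.3 shows that the limit exists and that $\mu>0$. For $\mathcal U=\{\eta\}$, $\mu$ is the norm of the stationary mean of (IV.1).

Let $\mathcal R^*(\epsilon)$ be the infimum of $\mathcal R(\mathcal M^\circ)$ over designs satisfying Assumption A2 and $\mathcal E\le\epsilon$. Let $\mathcal R^\uparrow(\epsilon)$ be the same infimum over *monotone* designs, meaning those with $B_t/\eta_t$ nondecreasing in $t$.

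**Theorem 1.** *Under Assumption A1,*

$$
\lim_{\epsilon\downarrow0}\ \sqrt\epsilon\;\mathcal R^*(\epsilon)=\frac{8\pi}{3\sqrt3}\,\mu^2\sqrt A. \tag{IV.2}
$$

*Moreover, there is a constant $C$ such that, for all sufficiently small $\epsilon>0$,*

$$
C^{-1}\epsilon^{-1}\le\mathcal R^\uparrow(\epsilon)\le C\epsilon^{-1}. \tag{IV.3}
$$

The theorem holds for every pair of models satisfying Assumption A1. Its lower bounds apply even to designs tuned with full knowledge of both models.

#### 1) Proof Sketch

Put $b_t=B_t/N$, and write $b(I)=\sum_{t\in I}b_t$ for a set $I$ of rounds. Let $p$ equal $p_t=b_t/\eta_t$ on round $t$. Then $p$ is a probability density on $[0,\tau_T]$ that records when the samples are spent.

For a smooth, widely spread $p$, the efficiency loss is about $A\int p'^2/p$ and the bias at a tie is about $\mu N^{-1/2}\int\sqrt p$. The sharp Nash inequality [15], [16], applied to $\sqrt p$, states that

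$$
\Big(\int\sqrt p\Big)^4\int\frac{p'^2}{p}\ \ge\ \frac{64\pi^2}{27},
$$

with equality for one arch of $\sin^4$. This suggests (IV.2). An arbitrary design has no smoothness, so the proof must extract it from the condition $\mathcal E\le\epsilon$.

In the following claims, Assumptions A1 and A2 hold, $\epsilon>0$, and $\mathcal E\le\epsilon$. The notation $o(1)$ refers to $N\to\infty$, and $C$ depends only on the two MDPs.

**Claim 1.** There is a continuous piecewise linear function $y$ on $[0,\tau_T]$, with $y(0)=o(1)$ and $y(\tau_T)=0$, such that:

(i) $\int_I(|y-p|+|y'|)\le C\sqrt{\epsilon\, b(I)}+o(1)$, uniformly over sets $I$ of rounds.

(ii) For each $M$, $\int g(y)|y'|\le\sqrt{\epsilon/A}\,\big(\int g(y)^2p\big)^{1/2}+o(1)$, uniformly over measurable $0\le g\le M$.

(iii) $\big|\sum_{t=0}^Tw_tf_t-\sum_{t=1}^Tb_tf_{t-1}\big|\le C\sqrt\epsilon+o(1)$, uniformly over sequences with $|f_t|\le1$ and $|f_t-f_{t-1}|\le\eta_t$.

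For $\theta>0$, we use $W_\theta=\int p\,(y\vee\theta)^{-1/2}$ in place of $\int\sqrt p$.

**Claim 2.** For each $\delta>0$ there is $\epsilon_0>0$, independent of the design, with the following property. If $\epsilon\le\epsilon_0$ and $\theta>0$ is fixed, then on $\mathcal M^\circ$, with $Q_0=H\mathbf 1$ and $N$ large,

$$\sqrt N\,\|\mathbb E\bar Q-Q^*\|_2\ge\mu W_\theta-\delta\theta^{-1/2}.$$

**Claim 3.** For each fixed $\theta>0$,

$$\frac\pi2\le\frac{3\sqrt3}{16}\sqrt{\frac\epsilon A}\;W_\theta^2+\frac83\big(\theta W_\theta^2\big)^{3/4}+o(1).$$

Taking $\theta$ to be a small multiple of $\sqrt\epsilon$ gives the lower bound in (IV.2). The claims also settle the case of exact efficiency.

**Corollary 1.** *Under Assumptions A1 and A2, if $\mathcal E=0$, then $\sqrt N\|\bar Q-Q^*\|_2\to\infty$ in probability on $\mathcal M^\circ$, for every $Q_0\in[0,H]^D$.*

For such a design, every confidence ball centered at $\bar Q$ with radius $O_P(N^{-1/2})$ has limiting coverage zero on $\mathcal M^\circ$. This obstruction belongs to the algorithm. The fixed point of the empirical Bellman operator built from all $N$ samples is always $\sqrt N$-consistent and is efficient without ties, but computing it requires storing a model.

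### B. An Optimal Batch Schedule

Our designs begin with a *warm-up* that receives a fraction $b_0$ of the samples. Fix $\eta\in\mathcal U$ and put $\varrho=1-\lambda\eta$ and $n=\lfloor b_0N\rfloor$. The warm-up uses step size $\eta$. Its batch sizes are the positive terms of the sequence $\lfloor(1-\varrho)\varrho^in\rfloor$, $i\ge0$, taken in increasing order.

We relabel the output of the warm-up as $Q_0$, restart the clock, and give earlier iterates weight zero. Later batch sizes are rounded down, and unused samples go to the last round.

For the *arch design*, fix a pattern $\mathbf e$ and a number $c$. Repeat $\mathbf e$ until $\tau_T=L$, where $L>1$ is a multiple of $|\mathbf e|$. Take $b_0=L^{-5/2}$, $w_T=0$, and, for $1\le t\le T$,

$$
w_{t-1}\propto\eta_t\,q(\tau_t),\qquad B_t\propto\eta_t\{q(\tau_t+c)+L^{-3}\},\qquad 
q(\tau)=\frac8{3L}\sin^4\!\Big(\frac{\pi\tau}L\Big)\mathbf 1_{[0,L]}(\tau). \tag{IV.4}
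$$

For the *flat design*, take $T$ rounds with step size $\eta$, sample fractions $b_0=\dots=b_T=1/(T+1)$, and weights $w_0=\dots=w_{T-1}=1/T$. This design is monotone, including its warm-up.

**Theorem 2.** *Under Assumption A1, as $L\to\infty$ the arch design satisfies*

$$
\mathcal E\le(1+o(1))\frac{16\pi^2A_c}{3L^2},\qquad 
\mathcal R(\mathcal M^\circ)\le(1+o(1))\,\frac23\,\mu(\mathbf e)^2L .
$$

*The flat design satisfies $\mathcal E\le C/T$. For all large $N$, the two designs satisfy $N\mathbb E\|\bar Q-Q^*\|_2^2\le CL$ and $N\mathbb E\|\bar Q-Q^*\|_2^2\le CT$, respectively. These last bounds are uniform over initial values and over all MDPs with discount factor $\gamma$, rewards in $[0,1]$ and $D$ state-action pairs. The constant $C$ does not depend on $L$, $T$ or $N$.*

With a constant step size, the batches follow one arch of $\sin^4$, and the weights follow the same arch with delay $c$. The sharp constant uses $c=c^*$. Any fixed $c$ and step size give the optimal exponent without knowledge of either model. For fixed $L$, the whole design uses $O(\log N)$ updates.

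## V. A Worked Example

Take one state and two actions whose rewards have variance $v$. The reward means differ in $\mathcal M$ and agree in $\mathcal M^\circ$. If the first action is optimal in $\mathcal M$, then

$$
G^{-1}=\begin{pmatrix}H&0\\H-1&1\end{pmatrix},\qquad 
\operatorname{tr}\Omega=2v(H^2-H+1),\qquad A=\frac{3v^2H^2(H-1)^2}{\operatorname{tr}\Omega}.
$$

Let $\mathcal U=\{\eta\}$. The difference $d$ of the two coordinates of (IV.1) is an autoregression with stationary variance $2v/(2-\eta)$. Each coordinate has stationary mean $\gamma H\,\mathbb E|d|/2$, so $\mu^2=2\gamma^2H^2v/\{\pi(2-\eta)\}$.

Write $x=\epsilon/\operatorname{tr}\Omega$ for the relative efficiency loss. Theorems 1 and 2 give, as $x\to0$,

$$
\frac{\mathcal R^*(\epsilon)}{\operatorname{tr}\Omega}\sim\frac{4\gamma^3}{3(2-\eta)(1-\gamma+\gamma^2)^2\sqrt x},\qquad 
L\sim\frac{2\pi\gamma}{(1-\gamma+\gamma^2)\sqrt x}.
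$$

The table evaluates these leading terms for $\gamma=0.9$ and $\eta=1$. It is not a simulation.

| Relative efficiency loss $x$ | Length $L$ of the arch | Risk at the tie, divided by $\operatorname{tr}\Omega$ |
|---|---|---|
| $10^{-2}$ | 62 | 11.7 |
| $10^{-3}$ | 197 | 37.1 |
| $10^{-4}$ | 621 | 117 |

## VI. Conclusion

The batch schedule of SA-QL sets the exchange rate between efficiency without ties and accuracy with ties. An efficiency loss $\epsilon$ forces a risk of order $\epsilon^{-1/2}$ at a tie, and a $\sin^4$ schedule attains the sharp constant. Monotone schedules pay order $\epsilon^{-1}$.

The results let $N\to\infty$ before $\epsilon\to0$ and assume synchronous sampling. The lower bounds do not cover data-dependent schedules, variance reduction, or the negative weights used in extrapolation [4]. Finite-sample and asynchronous versions are natural next steps.

## Appendix

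Write $\Delta_t=Q_t-Q^*$. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm, and $\|X\|_{L^r}=(\mathbb E\|X\|^r)^{1/r}$. Vector inequalities are coordinatewise.

The iterates stay in $[0,H]^D$. Each update map in (III.1) or (IV.1) is nondecreasing and has convex coordinates. Adding $h\mathbf 1$ to its input adds $(1-\lambda\eta_t)h\mathbf 1$ to its output, so it is $(1-\lambda\eta_t)$-Lipschitz.

Define
$$j_T=w_T,\qquad j_{t-1}=w_{t-1}+(1-\lambda\eta_t)j_t,\qquad k_t=\eta_tj_t.$$
Summing this recursion and using $1-\lambda\eta\ge\gamma^\eta$ gives

$$
\sum_tk_t\le H,\qquad j_s\ge\gamma^{\tau_t-\tau_s}j_t\quad(s\le t),\qquad j_0\ge\gamma^{\tau_T}. \tag{A.1}
$$

For $\mathcal M$, define
$$J_T=w_TI,\qquad J_{t-1}=w_{t-1}I+J_t(I-\eta_tG),\qquad K_t=\eta_tJ_t,\qquad E_t=K_t-b_tG^{-1}.$$
The matrices $J_t$ and $K_t$ are nonnegative, with row sums $j_t$ and $k_t$. Summation gives $\sum_tK_t=(I-J_0)G^{-1}$. Unrolling (III.1) gives

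$$
\bar Q-Q^*=J_0\Delta_0+\sum_{t=1}^TK_t(\xi_t+\chi_t+r_t). \tag{A.2}
$$

Here $\chi_t=(\widehat{\mathcal T}_t-\mathcal T)Q_{t-1}-\xi_t$. Given the past, it is an average of $B_t$ independent centered terms bounded by $2\|\Delta_{t-1}\|$. Also $r_t=r(Q_{t-1})$, where $r(Q)=\gamma P(\max_aQ(\cdot,a)-\Pi Q)$. The map $r$ is nonnegative and $2$-Lipschitz. By Assumption A1(1), it vanishes when $\|Q-Q^*\|<g_0$, for some $g_0>0$.

### A. Proof of Theorem 1

We begin with two lemmas. All lemmas are proved in Appendix C.

**Lemma A.1.** *In either MDP, for deterministic $Q_0$,*
$$C^{-1}\sum_tk_t^2/B_t\le\mathbb E\|\bar Q-\mathbb E\bar Q\|_2^2\le C\sum_tk_t^2/B_t .$$

**Lemma A.2.** *Let $x_t=(1-\eta_t)x_{t-1}+\eta_th_t+d_t$, where $\|h_t\|\le\gamma\|x_{t-1}\|$ and the $d_t$ are martingale differences with $\mathbb E\|d_t\|_2^2\le\nu_t$. Then*
$$\|x_t\|_{L^2}\le e^{-\lambda\tau_t}\|x_0\|_{L^2}+H\min\Big\{\sum_{s\le t}\nu_s,\ \max_{s\le t}\frac{\nu_s}{\eta_s}\Big\}^{1/2}.$$

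Lemma A.2 applies to $\Delta_t$ with $h_t=\mathcal TQ_{t-1}-Q^*$ and $\nu_t=C\eta_t^2/B_t$.

**Proof of Claim 1.** We work on $\mathcal M$ with $Q_0=H\mathbf 1$.

*Step 1: the iterates that carry weight are close to $Q^*$.* Every mean reward is less than one, so every coordinate of $\Delta_0$ is positive. By (A.2), $\mathbb E\bar Q-Q^*\ge J_0\Delta_0$. Finite risk, Lemma A.1 and (A.1) therefore give

$$
j_0=O(N^{-1/2}),\qquad\sum_tk_t^2/B_t=O(N^{-1}),\qquad\tau_T\to\infty. \tag{A.3}
$$

Fix $\ell\ge2$. The rounds with $\tau_t\le\ell$ satisfy $\sum k_t\le\ell\gamma^{-\ell}j_0\to0$. For any other round, let $\mathcal N_t=\{s<t:\tau_t-\tau_s\le\ell\}$. Applying Lemma A.2 over the rounds in $\mathcal N_t$, and then (A.1), yields

$$
k_t\mathbb E\|\Delta_{t-1}\|\le Hk_te^{-\lambda(\ell-1)}+C\gamma^{-\ell}\eta_t\Big(\sum_{s\in\mathcal N_t}k_s^2/B_s\Big)^{1/2}.
$$

For each $s$ we have $\sum_{t:s\in\mathcal N_t}\eta_t\le\ell$. By Cauchy–Schwarz, the last terms sum to at most $C\gamma^{-\ell}(\ell\tau_T\sum_sk_s^2/B_s)^{1/2}$. This tends to zero by (A.3) and Assumption A2. Letting $N\to\infty$ and then $\ell\to\infty$ gives

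$$\sum_tk_t\,\mathbb E\|\Delta_{t-1}\|\to0. \tag{A.4}$$

*Step 2: covariance with linear statistics.* For deterministic matrices with $\|\psi_t\|_\Sigma\le M$, put
$$U_\psi=\sum_tb_t\psi_t\xi_t=N^{-1}\sum_{s,i}\psi_s\xi_{s,i}.$$
We show that, uniformly in $\psi$,

$$N\,\mathbb E\,U_\psi^\top(\bar Q-Q^*)=\sum_t\langle K_t,\psi_t\rangle+o(1). \tag{A.5}$$

The terms $\xi_t$ in (A.2) give the main sum. The term $\chi_t$ is correlated only with the noise of round $t$, and contributes at most $CMk_t\mathbb E\|\Delta_{t-1}\|$ in absolute value.

The term $r_t$ is correlated only with samples $(s,i)$ with $s<t$. Replace such a sample by an independent copy, and mark the resulting variables with a prime. Then $r'_t$ is independent of $\xi_{s,i}$, and

$$
\|r_t-r_t'\|\le\frac{2H\eta_s}{B_s}\prod_{s<u<t}(1-\lambda\eta_u)\,\big(\mathbf 1\{\|\Delta_{t-1}\|\ge g_0\}+\mathbf 1\{\|\Delta'_{t-1}\|\ge g_0\}\big).
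$$

Sum over $i$ and $s$, and use $\sum_{s<t}\eta_s\prod_{s<u<t}(1-\lambda\eta_u)\le H$. By Markov's inequality, $r_t$ also contributes at most $CMk_t\mathbb E\|\Delta_{t-1}\|$. Now (A.4) proves (A.5).

Let $V=\bar Q-Q^*-G^{-1}\sum_tb_t\xi_t$. Then (A.5) reads $N\mathbb E\,U_\psi^\top V=\sum_t\langle E_t,\psi_t\rangle+o(1)$. For $\psi_t=G^{-1}$ the right side tends to zero, because $\sum_tE_t=-J_0G^{-1}$. Hence

$$N\mathbb E\|\bar Q-Q^*\|_2^2=\operatorname{tr}\Omega+N\mathbb E\|V\|_2^2+o(1).$$

Thus $\mathcal E\ge0$ and $N\mathbb E\|V\|_2^2\le\epsilon+o(1)$. For $0\le g_t\le M$, take $\psi_t=g_tE_t/\|E_t\|_\Sigma$, with $\psi_t=0$ if $E_t=0$. Cauchy–Schwarz gives, uniformly in $(g_t)$,

$$\sum_tg_t\|E_t\|_\Sigma\le\sqrt\epsilon\,\Big(\sum_tb_tg_t^2\Big)^{1/2}+o(1). \tag{A.6}$$

*Step 3: construction of $y$.* Let $\Gamma=G^{-2}-c^*G^{-1}$. Then $\langle G^{-1},\Gamma\rangle=0$ and $\langle G^{-2},\Gamma\rangle=\|\Gamma\|_\Sigma^2=A$. Define

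$$y(\tau_t)=y_t=\langle J_tG^{-1},\Gamma\rangle/A$$

and interpolate linearly. We have $y_T=0$, and $y_0=o(1)$ by (A.3).

The recursion for $J_t$ gives $(J_t-J_{t-1})G^{-1}=K_t-w_{t-1}G^{-1}$. Pairing with $\Gamma$ eliminates the weights. Together with the definitions, this gives the exact identities

$$
y_t-y_{t-1}=\frac{\langle E_t,\Gamma\rangle}A,\qquad 
\eta_t(y_t-p_t)=\frac{\langle E_tG^{-1},\Gamma\rangle}A,\qquad 
(k_t-Hb_t)\mathbf 1=E_t\mathbf 1. \tag{A.7}
$$

The integral of $|y-p|+|y'|$ over round $t$ is therefore at most $C\|E_t\|_\Sigma$. Taking $g_t=\mathbf 1\{t\in I\}$ in (A.6) proves (i).

For (ii), let $g_t$ be the average of $g(y)$ over round $t$. Use $|y_t-y_{t-1}|\le\|E_t\|_\Sigma/\sqrt A$, then (A.6), then Jensen's inequality.

For (iii), interpolate $f$ linearly and let $f'_t$ be its slope on round $t$. Summation by parts gives

$$\sum_tw_tf_t=j_0f_0+\sum_tk_t(\lambda f_{t-1}+f'_t).$$

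By (A.6) and (A.7), replacing $k_t$ by $Hb_t$ costs at most $C\sqrt\epsilon+o(1)$. The remaining error is $H$ times
$$\sum_tb_tf'_t=\int(p-y)f'-\int y'f-y_0f_0,$$
which is bounded using (i). ∎

Claim 2 needs three more lemmas, all concerning $\mathcal M^\circ$. For a pattern $\mathbf e$, let $m(\mathbf e)=|\mathbf e|^{-1}\sum_t\eta_t\mathbb EY_{t-1}$ over one pass started at zero. Let $Y^\sigma$ solve (IV.1) with $Z_t$ replaced by $\sigma_tZ_t$.

**Lemma A.3.** *For all step sizes, $\|Y_t\|_{L^2}\le C$, $\mathbb EY_t\ge0$ and $\|\mathbb EY_t-\mathbb EY_{t-1}\|\le C\eta_t$. The limit $\bar m(\mathbf e)$ exists, and $\mu>0$. Every convex combination of vectors $m(\mathbf e)$ with $|\mathbf e|\ge\ell$ has Euclidean norm at least $\mu-C/\ell$.*

**Lemma A.4.** *If $Q_0\ge Q^*$, then $\mathbb EQ_t\ge Q^*$. No coordinate of $\mathbb EQ_t$ increases if an earlier iterate is reset to $Q^*$ or if batches are enlarged.*

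**Lemma A.5.** *Fix $\bar\ell$. Suppose $Q_0=Q^*$, $\tau_n\le\bar\ell$, and $\sigma_t^2:=\Lambda\eta_t/B_t\le2$ for $t\le n$. Then $\max_{t\le n}\|\sqrt\Lambda\,\mathbb E\Delta_t-\mathbb EY^\sigma_t\|\to0$ as $\Lambda\to\infty$, uniformly over such schedules.*

**Proof of Claim 2.** Fix $\ell\ge1$ and let $N$ be large. Since $\tau_T\to\infty$, we can split the rounds into consecutive blocks $I$ of duration between $\ell$ and $3\ell$. On each block, let $\bar p$ equal the average $\bar p_I$ of $p$. Claim 1(i) gives

$$\int|p-\bar p|\le2\int|p-y|+3\ell\int|y'|\le C\ell\sqrt\epsilon. \tag{A.8}$$

Call $I$ *good* if $\int_I|p-\bar p|\le\ell^{-2}\bar p_I$. Since $b(I)\le3\ell\bar p_I$, the other blocks have total sample fraction at most $C\ell^4\sqrt\epsilon$.

*Step 1: one good block.* Put $\Lambda=N(\bar p_I\vee\theta)$, so that $\Lambda\ge N\theta\to\infty$. Reset the iterate to $Q^*$ at the start of $I$, and enlarge the batches to $B'_t=\max(B_t,\lfloor\Lambda\eta_t\rfloor)$. Then $\sigma_t^2=\Lambda\eta_t/B'_t$ lies between $\min(1,\bar p_I/p_t)$ and $2$. Consequently,

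$$\sum_{t\in I}\eta_t(1-\sigma_t)_+^2\le\sum_{t\in I}\eta_t\frac{(p_t-\bar p_I)_+}{\bar p_I}\le\ell^{-2}.$$

Start all Gaussian recursions at zero at the beginning of $I$, and write $Y^I$ for the one with $\sigma\equiv1$. Their coordinates are convex in the noise, so Jensen's inequality gives $\mathbb EY^\sigma_t\ge\mathbb EY_t^{\sigma\wedge1}$. Lemma A.2, applied to the difference, gives $\|Y^{\sigma\wedge1}_t-Y^I_t\|_{L^2}\le C/\ell$. By Lemmas A.4 and A.5, uniformly over good blocks and $t\in I$,

$$\sqrt N\,\mathbb E\Delta_t\ge(\bar p_I\vee\theta)^{-1/2}\big(\mathbb EY^I_t-C\ell^{-1}\mathbf 1\big). \tag{A.9}$$

*Step 2: summing over blocks.* On a good block ending at time $\tau_I$, set
$$f_t=(\bar p_I\vee\theta)^{-1/2}\min(1,\tau_I-\tau_t)\,\mathbb EY^I_t.$$
Set $f_t=0$ elsewhere. This sequence vanishes at all block boundaries. By Lemma A.3, $\|f_t\|\le C\theta^{-1/2}$ and $\|f_t-f_{t-1}\|\le C\theta^{-1/2}\eta_t$.

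By (A.9) and Lemma A.4, $\sqrt N\mathbb E\Delta_t\ge f_t-C\ell^{-1}\theta^{-1/2}\mathbf 1$ for every $t$. Average this with the weights $w_t$, apply Claim 1(iii) coordinatewise, and replace $p$ by $\bar p$ using (A.8). The cutoff in $f$ affects at most one unit of time per block. With $\mathbf e_I$ denoting the step sizes of $I$, we obtain

$$
\sqrt N(\mathbb E\bar Q-Q^*)\ge\sum_{I\text{ good}}\frac{b(I)}{\sqrt{\bar p_I\vee\theta}}\,m(\mathbf e_I)-C\theta^{-1/2}(\ell^{-1}+\ell\sqrt\epsilon)\mathbf 1 .
$$

The sum is a nonnegative vector. Lemma A.3 and the bound on the blocks that are not good give

$$
\sqrt N\|\mathbb E\bar Q-Q^*\|_2\ge\mu\int\bar p\,(\bar p\vee\theta)^{-1/2}-C\theta^{-1/2}(\ell^{-1}+\ell^4\sqrt\epsilon).
$$

For $a,a'\ge\theta$ we have $a|a^{-1/2}-a'^{-1/2}|\le\theta^{-1/2}|a-a'|$. The last integral therefore differs from $W_\theta$ by at most
$$\theta^{-1/2}\int\big(|\bar p-y|+|\bar p-p|\big)\le C\theta^{-1/2}\ell\sqrt\epsilon.$$
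Choose $\ell$ large and then $\epsilon_0$ small. ∎

**Proof of Claim 3.** Let $y^*=\max y$. If $y^*\le\theta$, then $\theta W_\theta^2=1$ and the claim holds because $8/3>\pi/2$.

Otherwise put $x=(y^*)^{-1/2}$, so that $x\le W_\theta\le\theta^{-1/2}$. Define $g(v)=\{(v\vee\theta)^{-1/2}-x\}_+^{1/2}$. Then $0\le g\le\theta^{-1/4}$ and $\int g(y)^2p=W_\theta-x$.

The function $y$ travels from $o(1)$ to $y^*$ and back to zero. Hence

$$
\int g(y)|y'|\ge2\int_0^{y^*}(v^{-1/2}-x)^{1/2}dv-2\int_0^\theta v^{-1/4}dv-o(1)=\frac\pi2x^{-3/2}-\frac83\theta^{3/4}-o(1).
$$

Apply Claim 1(ii) and multiply by $x^{3/2}$. The claim follows from $x\le W_\theta$ and $x^3(W_\theta-x)\le27W_\theta^4/256$. ∎

**Completion of the proof.** Fix $\kappa>0$ and take $\theta=\kappa\sqrt\epsilon$ and $\delta=\kappa$. Claim 3 gives $\liminf_N\sqrt\epsilon\,W_\theta^2\ge X_\kappa$, where $X_\kappa$ is the positive root of
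$$\frac{3\sqrt3}{16\sqrt A}X+\frac83(\kappa X)^{3/4}=\frac\pi2.$$
By Claim 2, for all small $\epsilon$ and every design with $\mathcal E\le\epsilon$,

$$\epsilon^{1/4}\liminf_N\sqrt N\|\mathbb E\bar Q-Q^*\|_2\ge\mu\sqrt{X_\kappa}-\sqrt\kappa \tag{A.10}$$

on $\mathcal M^\circ$ with $Q_0=H\mathbf 1$. As $\kappa\to0$, $X_\kappa\to8\pi\sqrt A/(3\sqrt3)$. This proves the lower bound in (IV.2).

For the upper bound, fix $\delta>0$ and choose $\mathbf e$ with $\mu(\mathbf e)\le\mu+\delta$. Apply Theorem 2 with $c=c^*$ and $L\sim(1+\delta)4\pi\sqrt{A/(3\epsilon)}$. Then $\mathcal E\le\epsilon$ for small $\epsilon$. Letting $\epsilon\to0$ and then $\delta\to0$ proves (IV.2).

Now suppose the design is monotone, so that $p$ is nondecreasing. Let $I$ be the shortest final stretch of rounds with duration at least one. Its duration is less than two. Since $y(\tau_T)=0$, Claim 1(i) gives

$$b(I)\le\int_I|p-y|+2\int_I|y'|\le C\sqrt{\epsilon\,b(I)}+o(1).$$

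Thus $b(I)\le C_1\epsilon$ for large $N$, and monotonicity gives $p\le C_1\epsilon$ before $I$.

Take $\theta=2C_1\epsilon$. Before $I$, the inequality $y>\theta$ implies $p\le|y-p|$. Hence $\int p\,\mathbf 1\{y>\theta\}\le1/2$ for small $\epsilon$ and large $N$, and so $W_\theta\ge\theta^{-1/2}/2$. Claim 2 with $\delta=\mu/4$ yields $\mathcal R(\mathcal M^\circ)\ge\mu^2/(32C_1\epsilon)$. The flat design with $T=\lceil C/\epsilon\rceil$ gives the upper bound in (IV.3). ∎

**Proof of Corollary 1.** If $\mathcal E=0$, then (A.10) holds for all small $\epsilon$. So the normalized bias from $Q_0=H\mathbf 1$ diverges. The numbers $j_t$ and $k_t$ are the same in both MDPs. By (A.3) and Lemma A.1, the variance on $\mathcal M^\circ$ is $O(1/N)$. Changing $Q_0$ moves $\bar Q$ by at most $Hj_0=O(N^{-1/2})$. ∎

### B. Proof of Theorem 2

Here constants may also depend on $\mathbf e$, $c$ and the warm-up step size. We first let $N\to\infty$ with $L$ or $T$ fixed, and write $b_t$ and $p_t$ for their limits.

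*Step 1: bounds common to both designs.* The empirical operator is a $\gamma$-contraction, so
$$\|\Delta_t\|\le(1-\lambda\eta_t)\|\Delta_{t-1}\|+\eta_t\|\xi_t\|.$$
Also $\|\xi_t\|_{L^4}\le CB_t^{-1/2}$. The warm-up error in $L^4$ is therefore at most $C/n+C\sum_i\varrho^i(\varrho^in)^{-1/2}\le Cn^{-1/2}$. Continuing through the main phase gives $\|\Delta_t\|_{L^4}=O(N^{-1/2})$ and, for large $N$,

$$\sqrt N\|\bar Q-Q^*\|_{L^2}\le C\Big(j_0b_0^{-1/2}+\sum_{t=1}^Tk_tb_t^{-1/2}\Big). \tag{B.1}$$

These bounds depend on the MDP only through $D$ and $\gamma$.

On $\mathcal M$ we have $\|r_t\|\le C\|\Delta_{t-1}\|^2$, so $\chi_t$ and $r_t$ are $O(1/N)$ in $L^2$. The warm-up error is independent of the later noise. Thus (A.2) gives
$$\mathcal R(\mathcal M)\le Cj_0^2/b_0+\sum_t\|K_t\|_\Sigma^2/b_t.$$
Expand $K_t=E_t+b_tG^{-1}$, and use $\sum_tK_t=(I-J_0)G^{-1}$ and $\sum_{t\ge1}b_t=1-b_0$. This gives

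$$\mathcal E\le\sum_{t=1}^T\frac{\|E_t\|_\Sigma^2}{b_t}+C\Big(b_0+j_0+\frac{j_0^2}{b_0}\Big). \tag{B.2}$$

*Step 2: the flat design.* Here $j_t\le C/T$ and $K_t=T^{-1}G^{-1}\{I-(I-\eta G)^{T-t}\}$. Hence $\|E_t\|\le C(\varrho^{T-t}/T+T^{-2})$. Both assertions follow from (B.1) and (B.2).

*Step 3: efficiency of the arch design.* Put $\tilde q(\tau)=q(\tau+c)+L^{-3}$. For $q$, $\tilde q$ and their derivatives, a subscript $t$ denotes evaluation at $\tau_t$.

On $\mathbb R$ we have $|q''|\le CL^{-3}$. The inequality $L^{-2}s^3\le L^{-1}s^4+L^{-5}$, valid for $s\ge0$, gives $|\tilde q'|\le C\tilde q$. So $\log\tilde q$ is Lipschitz uniformly in $L$, and $q+|q'|\le C\tilde q$.

Let $z=\sum_t\eta_tq_t=1+O(1/L)$. Since $\int q'=0$, we have $\sum_t\eta_tq'_t=O(L^{-2})$, and hence $\sum_t\eta_t\tilde q_t=z+O(L^{-2})$. Therefore

$$zp_t=(1+O(L^{-2}))\,\tilde q_t=q_t+cq'_t+O(L^{-3}).$$

The matrices $q_tG^{-1}+q'_tG^{-2}$ vanish at $t=T$. By Taylor's theorem, they satisfy the recursion for $zJ_t$ up to an error $O(\eta_tL^{-3})$ in round $t$. Because $\|I-\eta_tG\|=1-\lambda\eta_t$, these errors accumulate to $O(L^{-3})$. Thus

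$$zJ_t=q_tG^{-1}+q'_tG^{-2}+O(L^{-3}). \tag{B.3}$$

In particular, $j_0=O(L^{-3})$ and $k_t\le Cb_t$. Since $T=O(L)$, the right side of (B.1) is $O(\sqrt L)$. This proves the uniform risk bound.

Subtracting the two expansions gives $zE_t/\eta_t=\tilde q'_t(G^{-2}-cG^{-1})+O(L^{-3})$. Riemann sums and dominated convergence give

$$
\sum_t\eta_t\frac{(\tilde q'_t)^2}{\tilde q_t}\le(1+o(1))\int_0^L\frac{q'^2}q=(1+o(1))\frac{16\pi^2}{3L^2},\qquad
\sum_t\eta_t\frac{L^{-6}}{\tilde q_t}=o(L^{-2}).
$$

The second estimate holds because $L^{-3}/\tilde q(Lu)$ is at most one and tends to zero locally uniformly in $u\in(0,1)$. The triangle inequality and (B.2) now prove the bound on $\mathcal E$.

*Step 4: the arch design at a tie.* Replacing the warm-up output by $Q^*$ changes $\sqrt N\bar Q$ by $O(j_0b_0^{-1/2})=O(L^{-7/4})$ in $L^2$. After this replacement, Lemma A.1 and $k_t\le Cb_t$ bound the normalized variance by $C$. It remains to compute the mean.

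Apply Lemma A.5 with $\Lambda=\min_tB_t/\eta_t$, and use the positive homogeneity of $F$. This gives $\sqrt N\mathbb E\Delta_t\to\mathbb EY^\sigma_t$, where now $\sigma_t=p_t^{-1/2}$.

Drive $Y^\sigma$ and $Y$ by the same noise, and put $u_t=Y_t^\sigma-\sigma_{t+1}Y_t$ for $t<T$. Then $u_0=0$, and homogeneity gives

$$\|u_t\|\le(1-\lambda\eta_t)\|u_{t-1}\|+|\sigma_{t+1}-\sigma_t|\,\|Y_t\|.$$

The sequence $p_t$ is unimodal, its consecutive ratios are bounded, and $j_t\le Cp_t$. Hence

$$\sum_tw_t\mathbb E\|u_t\|\le C\sum_tp_t|\sigma_{t+1}-\sigma_t|\le C\sum_t\big|\sqrt{p_{t+1}}-\sqrt{p_t}\big|=O(L^{-1/2}).$$

Next, $|q_t/\sqrt{\tilde q_t}-\sqrt{q_t}|\le C|q_t-\tilde q_t|^{1/2}=O(1/L)$. So $w_{t-1}\sigma_t=\eta_t\{\sqrt{q_t}+O(1/L)\}$.

The function $\sqrt q$ varies by $O(L^{-3/2})$ within a period, and the period averages of $\mathbb EY_{t-1}$ converge to $\bar m(\mathbf e)$. The limiting normalized bias is therefore

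$$\bar m(\mathbf e)\int_0^L\sqrt q+o(\sqrt L)=\bar m(\mathbf e)\sqrt{2L/3}+o(\sqrt L).$$

Taking the squared norm completes the proof. ∎

### C. Proofs of the Lemmas

#### 1) Proof of Lemma A.1

Replacing one sample in round $t$ moves $Q_t$ by at most $H\eta_t/B_t$, and hence moves $\bar Q$ by at most $Hk_t/B_t$. The Efron–Stein inequality gives the upper bound.

The rewards have independent nondegenerate coordinates. So there are $h,c_0>0$ such that two independent reward vectors satisfy $R\ge R'+h\mathbf 1$ with probability at least $c_0$. On that event, using $R$ instead of $R'$ in sample $(t,i)$ raises every coordinate of $\bar Q$ by at least $hk_t/B_t$. Consequently,
$$\operatorname{Var}\mathbb E[\bar Q(s,a)\mid R_{t,i}]\ge\frac{c_0h^2k_t^2}{2B_t^2}.$$
The centered conditional expectations for different samples are projections onto orthogonal subspaces. Summing over $(t,i)$ gives the lower bound. ∎

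#### 2) Proof of Lemma A.2

We compare with an autoregression, following Wainwright [17]. Let $z_t=(1-\eta_t)z_{t-1}+d_t$ with $z_0=0$. By orthogonality and induction, $\mathbb E\|z_s\|_2^2$ is at most the minimum in the statement for every $s\le t$. Also
$$\|x_t-z_t\|\le(1-\lambda\eta_t)\|x_{t-1}-z_{t-1}\|+\gamma\eta_t\|z_{t-1}\|.$$
Iterate this inequality and use $1+\gamma H=H$. ∎

#### 3) Proof of Lemma A.3

Lemma A.2 with $\nu_t=C\eta_t$ gives the moment bound, and (IV.1) then gives the increment bound. Jensen's inequality and induction give $\mathbb EY_t\ge0$.

Couple runs of $n$ and $n+1$ periods by sharing the noise of the last $n$ periods. By contraction, consecutive period averages differ by a geometrically small amount. So $\bar m(\mathbf e)$ exists.

Suppose a pattern $\mathbf e$ occurs inside a longer run, starting after round $s$. Compare that run with one restarted at zero. Since $\sum_{t>s}\eta_t\prod_{s<u<t}(1-\lambda\eta_u)\le H$, the time average of $\mathbb EY_{t-1}$ over this occurrence is within $C/|\mathbf e|$ of $m(\mathbf e)$.

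Now concatenate patterns of duration at least $\ell$ into one pattern $\mathbf e'$. The duration-weighted average of their vectors $m$ is within $C/\ell$ of $\bar m(\mathbf e')$, whose norm is at least $\mu$. By repeating patterns, these weights can approximate any convex weights. This proves the assertion on convex combinations.

It remains to show $\mu>0$. Let $a\ne a'$ be optimal at $s_0$, and put $d_t=Y_t(s_0,a)-Y_t(s_0,a')$. Fix $h>0$. For $\tau_t\ge h$, let $s\le t$ be the last round with $\tau_t-\tau_{s-1}\ge h$. Then $d_t$ is the sum of three terms:

- a variable determined before round $s$, which includes the drift of round $s$;
- a centered Gaussian independent of that variable, with variance at least $h/C$;
- the drift of rounds $s+1,\dots,t$, whose mean absolute value is at most $Ch$.

For a small fixed $h$, this gives $\mathbb E|d_t|\ge C^{-1}\sqrt h-Ch=:c_1>0$, for all step sizes.

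Let $\Pi^\circ$ be an optimal policy that chooses $a$ and $a'$ with equal probability at $s_0$. Then
$$F(x)\ge\gamma P\Pi^\circ x+\tfrac\gamma2|x(s_0,a)-x(s_0,a')|\,P(s_0\mid\cdot).$$
Take expectations in (IV.1) and average over time. This gives $(I-\gamma P\Pi^\circ)\bar m(\mathbf e)\ge\frac\gamma2c_1P(s_0\mid\cdot)$. The right side is nonnegative, nonzero and independent of $\mathbf e$, so $\mu>0$. ∎

#### 4) Proof of Lemma A.4

Convexity gives $\mathbb EQ_t\ge(1-\eta_t)\mathbb EQ_{t-1}+\eta_t\mathcal T(\mathbb EQ_{t-1})$. The first assertion follows by induction.

Given the later samples, $Q_t$ is a convex nondecreasing function of $Q_s$. Since $\mathbb EQ_s\ge Q^*$, Jensen's inequality proves the assertion on resetting.

Given $Q_{s-1}$, the conditional expectation of a sub-batch mean given the full batch mean is the full batch mean. A second application of Jensen's inequality proves the assertion on enlarging a batch. ∎

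#### 5) Proof of Lemma A.5

Constants here may depend on $\bar\ell$. Put $X_t=\sqrt\Lambda\,\Delta_t$. Lemma A.2 gives $\|X_t\|_{L^2}\le C$. We have

$$X_t=X_{t-1}+\eta_t\{F(X_{t-1})-X_{t-1}\}+\sqrt\Lambda\,\eta_t(\xi_t+\chi_t+r_t^\circ),$$

where $\chi_t$ is defined as in (A.2) and $r^\circ_t=\mathcal TQ_{t-1}-Q^*-F(\Delta_{t-1})$. The last term vanishes near $Q^*$, so $\|r^\circ_t\|\le C\|\Delta_{t-1}\|^2$.

It follows that $\sum_t\sqrt\Lambda\,\eta_t\mathbb E\|r^\circ_t\|\le C\Lambda^{-1/2}$ and $\sum_t\Lambda\eta_t^2\mathbb E\|\chi_t\|_2^2\le C/\Lambda$. By Gronwall's inequality, the solution is $e^{2\bar\ell}$-Lipschitz in its cumulative input, for the supremum norm over time. By Doob's inequality, dropping $\chi_t$ and $r_t^\circ$ therefore changes the means by $O(\Lambda^{-1/2})$.

The remaining input has independent coordinates. Each coordinate is a sum of independent centered variables $\zeta_i$, with $|\zeta_i|\le2H\Lambda^{-1/2}$ and total variance at most $C$.

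Skorokhod's embedding [18, Section 37] represents the partial sums as a Brownian motion evaluated at stopping times. The increments $\vartheta_i$ of these times are independent, with $\mathbb E\vartheta_i=\mathbb E\zeta_i^2$ and $\mathbb E\vartheta_i^2\le4\mathbb E\zeta_i^4$. Doob's inequality gives
$$\mathbb E\max_k\Big|\sum_{i\le k}(\vartheta_i-\mathbb E\vartheta_i)\Big|^2\le C/\Lambda .$$

Replace the stopping times by their means. By uniform continuity of Brownian paths, the largest resulting change in the partial sums tends to zero in probability, uniformly over schedules. It also tends to zero in $L^1$, because it is bounded in $L^2$. At the ends of rounds, the new partial sums have the law of the cumulative input of $Y^\sigma$. The Lipschitz property completes the proof. ∎
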